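# Near-Optimal Interactive Release of Low-Order Marginals at Every Local Privacy Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many users are needed to estimate all $k$-way marginals of $d$ attributes, each with $r$ categories, under pure $\epsilon$-local differential privacy when the aggregator may interact with the users. Records are independent draws from an arbitrary distribution, the order $k\ge2$ is fixed, and each table must be accurate in total variation. Our upper and lower bounds match up to polylogarithmic factors at every privacy level, and the lower bounds allow full interaction.

For small constant error and $\epsilon\le1$, the answer is $(d^kr^k+dr^{2k})/\epsilon^2$, against $d^kr^{2k}/\epsilon^2$ in one round. At $\epsilon=k\ln r$ it is $d^k+dr^k$. When there are enough attributes, this is polylogarithmically many users per table, fewer than are needed to test a single table without privacy. For $\epsilon\le k\ln r$ we also determine the cost of every workload of $k$-way marginals. Our protocol uses public coins and $O(\log d)$ rounds, and its aggregator runs in exponential time.

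## 1 Introduction

Under local differential privacy (LDP), each user randomizes her record before anyone else sees it. Cormode, Kulkarni and Srivastava [1] asked how accurately low-order marginal tables can be recovered from such reports. They analyzed six one-round protocols for binary data and found that sampling Hadamard coefficients works best. They set aside methods that refine a model over several rounds. For categorical data, they conjectured that sampling Efron–Stein coefficients would be among the best solutions.

We show that the conjecture is right for one round and $\epsilon\le1$. We also show that interaction can beat every one-round protocol by a factor as large as the number of cells in a table.

**Motivating example: device telemetry.** A vendor records $d$ settings on each device, each with $r$ possible values, and wants the joint distribution of every pair. A one-round protocol cannot know which pairs will be interesting, so it must collect enough data to learn each table from scratch. Yet a record holds only $d\log_2 r$ bits, which limits how many tables can be independently surprising. An interactive aggregator can learn about $d$ tables' worth of information, predict the rest, and check its predictions. The cost then depends on how cheaply many predictions can be checked at once. ∎

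**Our Contributions.** Fix $k\ge2$, and let $K=r^k$ be the number of cells in a table. Throughout, $d\ge2k$, $r\ge2$, $0<\epsilon\le d$, and the target total variation error satisfies $0<\alpha\le1/400$. Define

$$\kappa=\min\{1,\epsilon\},\qquad L=\min\{e^\epsilon,K\},\qquad t=\max\{1,\lfloor\epsilon/\ln K\rfloor\},$$

$$D=\frac dt,\qquad W=\frac{K}{\alpha^2\kappa^2L}.$$

Let $N_1$ be the number of users needed in one round, and $N_\infty$ the number needed with unrestricted interaction. Constants may depend on $k$, and a tilde hides a power of $\log(dr/\alpha)$ that depends on $k$.

**Theorem 1.** *For the release of all $k$-way marginals,*

$$N_\infty=\tilde\Theta\Big(W\big(D^k+K\min\{D^k,\,D/\alpha^2\}\big)\Big),\qquad N_1=\tilde\Theta\big(WKD^k\big).$$

*The interactive upper bound uses $O(\log d)$ rounds, and each user speaks once.*

Interaction therefore saves a factor of $\tilde\Theta(\min\{K,\max\{1,\alpha^2D^{k-1}\}\})$. For constant $\alpha$ the rates are as follows.

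| Budget | One round | Any number of rounds |
|---|---|---|
| $\epsilon\le1$ | $d^kr^{2k}/\epsilon^2$ | $(d^kr^k+dr^{2k})/\epsilon^2$ |
| $1\le\epsilon\le k\ln r$ | $d^kr^{2k}/e^\epsilon$ | $(d^kr^k+dr^{2k})/e^\epsilon$ |
| $k\ln r\le\epsilon\le d$ | $(d/\epsilon)^kr^k$ | $(d/\epsilon)^k+(d/\epsilon)r^k$ |

At $\epsilon=d$ the cost is $\tilde O(K/\alpha^2)$, the cost of learning one table without privacy. Larger budgets gain at most logarithmic factors.

A *workload* is a nonempty family $H$ of $k$-subsets of $[d]$. Put

$$\rho(H)=\min_{A\subseteq[d]}\Big(\frac{|A|}{\alpha^2}+\big|\{\beta\in H:\beta\not\subseteq A\}\big|\Big).$$

Up to constants, this is the largest number of tables that can each be charged to one of their own attributes when no attribute pays for more than $1/\alpha^2$ tables.

**Theorem 2.** *If $\epsilon\le k\ln r$, then for every workload $H$,*

$$N_\infty(H)=\tilde\Theta\big(W(|H|+K\rho(H))\big),\qquad N_1(H)=\tilde\Theta\big(WK|H|\big).$$

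Thus every table is checked at cost $W$, and only $\rho(H)$ tables' worth of learning is paid for at cost $WK$ each.

The interactive bounds are our main results. The one-round bounds use standard methods and are included to establish the gap. Section 4 gives the protocols and Section 5 the lower bounds. Longer proofs are in the Appendix.

## 2 Related Work

### 2.1 Local Differential Privacy (LDP)

The cost of estimating one histogram is known at every privacy level [2, 3, 4]. Interaction is known to help for some learning problems [5]. The closest separation to ours is due to Acharya, Canonne, Sun and Tyagi [6], who obtain a polynomial gain for block-sparse means by locating the block before estimating it. They assume sparsity, whereas we assume nothing about the distribution.

Our information inequality follows the approach of [2] and its extensions to full interaction [7, 8, 9]. Random subsets were used for private identity testing in [10].

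### 2.2 Publishing Marginals Privately

For binary data, [1] obtains error $\tilde O((2d)^{k/2}/(\epsilon\sqrt N))$, and CALM [11] extends practical methods to categorical data. Edmonds, Nikolov and Ullman [12] characterize one-round query release up to factors logarithmic in the number of queries. Total variation corresponds to $2^K$ queries per table, so those factors are polynomial in $K$ here. Projection methods [13] exploit the limited entropy of a record, but control the average error over queries. In the central model, optimal Gaussian factorization mechanisms for marginal workloads are known [14]. We know of no earlier matching bounds for the interactive problem studied here.

Several ingredients are borrowed:

- Fitting a small synthetic database is due to Blum, Ligett and Roth [15].
- Paying mainly for failed predictions is the principle behind private multiplicative weights [16].
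- Recursing on violated constraints resembles Clarkson's algorithm [17].
- Subsampling at geometric rates, including along each mode of a tensor, comes from sketching [18, 19].
- Our basic report is padding-and-sampling [20].
- Lemma 5(ii) is in the spirit of Bourgain's $\Lambda(p)$ theorem [21], and its proof adapts Lee's entropy approach to large spectra [22].

## 3 Model And Preliminaries

Each of $N$ users holds an independent record from an unknown distribution $p$ on $[r]^d$. We estimate the marginals of $p$, whereas [1] targets those of the empirical distribution.

### 3.1 Local Differential Privacy

A protocol produces a public transcript, which takes countably many values and includes all public coins. Each message depends on the transcript so far and on the speaker's record and private coins. Users may speak many times. The protocol is *$\epsilon$-LDP* if changing one record changes the probability of every transcript by a factor of at most $e^\epsilon$. In a *one-round* protocol, users see the public coins but no other messages.

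**List reports.** A *list* is a sequence $E_1,\dots,E_\sigma$ of sets of records. Fix an integer $B\ge1$ and a budget $\epsilon'>0$ with $e^{\epsilon'}\ge\sigma$.

A user fills $B$ slots with the indices of the first $B$ sets that contain her record, writing $\bot$ in unused slots. She picks a slot uniformly and reports its content by randomized response on $\sigma+1$ symbols. Each wrong symbol has probability $\pi_0=1/(e^{\epsilon'}+\sigma)$, and the right one has probability $e^{\epsilon'}\pi_0$. This report is $\epsilon'$-LDP. The aggregator computes

$$Y_j=\frac{B\,(\mathbf 1[\text{report}=j]-\pi_0)}{(e^{\epsilon'}-1)\pi_0}.$$

The denominator is at least $(1-e^{-\epsilon'})/2$, which gives the following.

**Fact 1.** *The mean $\mathsf E[Y_j\mid x]$ lies in $\{0,1\}$. It equals $\mathbf 1[x\in E_j]$ unless $x$ lies in more than $B$ sets of the list. Moreover,*

$$\mathsf E[Y_j^2\mid x]\le\Big(\frac{2B}{1-e^{-\epsilon'}}\Big)^2\Big(\mathbf 1[x\in E_j]+\frac2\sigma\Big).$$

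### 3.2 Marginal Tables

Write $p_\beta$ for the distribution of $x_\beta$. An estimate is *accurate* if $\frac12\|\hat p_\beta-p_\beta\|_1\le\alpha$. Our protocols make all estimates accurate simultaneously with probability at least $9/10$. Our lower bounds assume only that each estimate is accurate with probability at least $9/10$. Theorems 1 and 2 therefore hold under either convention.

**Fact 2** ([3, 4]). *A distribution on $K$ symbols can be estimated accurately, with probability $9/10$, by a one-round $\epsilon$-LDP protocol with $O(WK)$ users.*

To handle $m$ tables simultaneously, repeat such an estimator $O(\log(2m))$ times at accuracy $\alpha/3$. Then keep an estimate that is within $2\alpha/3$ of a majority of the repetitions.

## 4 Private Marginal Release

### 4.1 One-Round Methods

Applying Fact 2 to each table gives $N_1(H)=\tilde O(WK|H|)$. This is the bound claimed when $t=1$.

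When $t>1$, divide the attributes into $\lceil D\rceil$ blocks of size at most $t$. Assign a group of $N'$ users to each $k$-tuple of blocks. Each user reports every attribute in her blocks, using the list of its $r$ values with $B=1$ and $\epsilon'=\ln r$. She spends at most $kt\ln r\le\epsilon$.

A product of $k$ estimates $Y_j$ is unbiased for a cell. By Fact 1, the second moments of these products sum to at most $48^k$ over a table. The expected $\ell_1$ error is thus $O(\sqrt{K/N'})$. Since $W=\alpha^{-2}$ here, $N_1=\tilde O(WKD^k)$.

### 4.2 Checking Many Tables at Once

Testing one table requires $\Omega(\sqrt K/\alpha^2)$ users even without privacy [23]. This exceeds our target $W$ when $\epsilon$ is large, so the checks must share users. We ask about rare events, because a user can describe her membership in many rare events by naming the few that occur.

Let $\lambda=L^{1/k}$. A *random box* $T=T_1\times\dots\times T_k$ is drawn as follows.

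1. Choose $\sigma_1,\dots,\sigma_k$ independently and uniformly from the powers of two in $[1,\lambda]$.
2. Put each symbol of $[r]$ in $T_j$ independently with probability $1/(2\sigma_j)$.

The *sparsity* of the box is $\sigma=\prod_j\sigma_j\le L$. Set

$$\ell=\lfloor\log_2r\rfloor+1,\qquad\gamma=(200\ell)^{-k},\qquad\tau_T=\frac{\gamma\alpha}{3\sigma}\sqrt{\frac LK}.$$

A random box exposes an inaccurate table however its error is spread over the cells.

**Lemma 1.** *If $\frac12\|p_\beta-q_\beta\|_1>\alpha$, then $\Pr_T\big[\,|p_\beta(T)-q_\beta(T)|>6\tau_T\big]\ge\gamma$.*

A *query* is a pair $(\beta,T)$. An answer is *good* if it is within $\tau_T$ of $p_\beta(T)$. A query of sparsity $\sigma$ needs about $\sigma W$ users, but one list report serves $\sigma$ queries. When $t>1$, multiplying reports serves many more.

**Lemma 2.** *Let $(dr/\alpha)^{-O(1)}\le\zeta\le1$. Each task below has a one-round $\epsilon$-LDP protocol in which every answer is good with probability at least $1-\zeta$. The probability includes the choice of boxes.*

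*(i) Given $\beta_1,\dots,\beta_Q$, answer an independent random box for each, with $\tilde O(W(Q/t+L)/\zeta)$ users.*

*(ii) If $t>1$, answer one random box for every $k$-set $\beta$, with $\tilde O(W(D^k+L)/\zeta)$ users. Boxes for different $\beta$ may be dependent.*

### 4.3 The Interactive Method

Let all tables of $H$ lie within a set $A$ of attributes. Put

$$R=\lfloor\log_2|H|\rfloor+1,\qquad\eta=\frac\gamma{64},\qquad\zeta=\frac\eta{100R},$$

$$M=\Big\lceil\frac{9K}{\gamma^2\alpha^2\zeta}\Big\rceil,\qquad Q=\Big\lceil\frac{|A|M\ln r+\ln(100R)}{\eta^2}\Big\rceil.$$

A *model* is the empirical distribution of $M$ records in $[r]^A$.

**Protocol BoxFit.** Initially all tables are active. Repeat the following for $R$ rounds, or until no table is active, always with fresh users.

1. **Train.** Draw $Q$ active tables independently and uniformly. Answer a random box for each by Lemma 2(i), with parameter $\zeta$.
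2. **Probe.** Answer a random box for every active table by the cheaper applicable part of Lemma 2, with parameter $\gamma/8$. Do this independently $\lceil8\gamma^{-2}\ln(100R|H|)\rceil$ times.
3. **Fit.** Choose a model $q$ that minimizes the number of training queries for which $q_\beta(T)$ differs from the answer by more than $2\tau_T$.
4. **Release.** A probe *fails* if $q_\beta(T)$ differs from its answer by more than $4\tau_T$. If at most a $\gamma/2$ fraction of the probes of $\beta$ fail, output $q_\beta$ and deactivate $\beta$.

Steps 1 and 2 run in parallel and form a single round.

**Theorem 3 (Master Theorem).** *BoxFit is $\epsilon$-LDP. With probability at least $0.96$, it outputs an accurate estimate of every table in $H$. It uses*

$$\tilde O\Big(W\Big(\min\{|H|,D^k\}+L+\frac{|A|K}{\alpha^2t}\Big)\Big)\ \text{users}.$$

Take $A=[d]$ and note that $L\le K\le DK$. The cheaper of BoxFit and Section 4.1 then gives the interactive upper bound of Theorem 1.

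For Theorem 2, choose $A$ attaining $\rho(H)$. Run BoxFit on the tables inside $A$, if there are any, and estimate the others by Fact 2.

## 5 Lower Bounds

The first term in our interactive rates is the cost of noticing one unusual table. A one-round protocol must also learn that table without knowing where it is.

**Theorem 4.** *If $\epsilon\le\ln K$, every workload satisfies $N_\infty(H)=\Omega(W|H|)$ and $N_1(H)=\Omega(WK|H|)$. If $\epsilon>\ln K$, the workload of all $k$-way marginals satisfies $N_\infty=\tilde\Omega(WD^k)$ and $N_1=\tilde\Omega(WKD^k)$.*

For the second term we plant independent information in many tables at once. An attribute can take part in about $1/\alpha^2$ perturbations of size $\alpha$, because their random signs largely cancel.

For large $\epsilon$, a user could reveal a dense cluster of planted tables in one message. We prevent this by placing the tables at random. We prove that every private message then carries information about only $\tilde O(\epsilon+\pi\epsilon^k)$ tables, where $\pi$ is the fraction planted.

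**Theorem 5.** *If $\epsilon\le\ln K$, every workload satisfies $N_\infty(H)=\Omega(WK\rho(H))$. If $\epsilon>\ln K$, the workload of all $k$-way marginals satisfies $N_\infty=\tilde\Omega(WK\min\{D^k,D/\alpha^2\})$.*

For the workload of all $k$-way marginals, $\rho=\Theta(\min\{d^k,d/\alpha^2\})$. Indeed, either $|A|\ge d/2$ or at least half of the tables are not contained in $A$. Theorems 4 and 5 therefore complete the proofs of Theorems 1 and 2.

## 6 Applications and Extensions

### 6.1 Association Testing

Let $k=2$. Consider distinguishing "all pairs of attributes are independent" from "some pair is at distance at least $10\alpha$ from the product of its marginals". Accurate tables determine each such distance to within $3\alpha$, so Theorem 1 gives a test.

The hard family in Theorem 4 is an instance of this testing problem. Hence, when $D\ge r^2/\alpha^2$, its interactive sample complexity is $\tilde\Theta(WD^2)$.

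### 6.2 Orthogonal Decomposition

Let $\epsilon\le1$. Take the real Fourier basis on $[r]$, whose functions are bounded by $\sqrt2$. The $O(d^kK)$ products with at most $k$ nonconstant factors span the Efron–Stein components of order at most $k$.

Each user samples one product, rounds its value without bias to $\pm2^{k/2}$, and applies randomized response. Each coefficient is then estimated with variance $O(d^kK/(N\epsilon^2))$. A table involves $K$ coefficients, so Parseval's identity bounds its expected error by $O(\sqrt{d^kK^2/(N\epsilon^2)})$.

By Theorem 4, the scheme conjectured in [1] is thus optimal in one round for the per-table guarantee, up to constants depending on $k$. By Theorem 1, interaction improves on it by a factor $\tilde\Theta(r^k)$ once $\alpha^2d^{k-1}\ge r^k$.

### 6.3 Fewer Rounds

For a constant $R$, divide $\eta$ by $\Psi=|H|^{1/R}$ in BoxFit. The proof of Theorem 3 then shrinks the active set by a factor greater than $\Psi$ in each round, so $R$ rounds suffice.

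The quantities $M$, $Q$ and $1/\zeta$ grow by factors $O(\Psi)$, $O(\Psi^3)$ and $O(\Psi)$. Training thus costs $\tilde O(|H|^{4/R})$ times more, and the cost of probing is unchanged.

## 7 Concluding Remarks

For marginals of fixed order, the interactive sample complexity has two parts: checking every table and learning a few tables' worth of information. Up to $\epsilon=k\ln r$, the two costs fall at the same rate. Beyond that point, at constant accuracy, checking improves as $\epsilon^k$ and learning only as $\epsilon$.

BoxFit is cheap for users, but its fitting step searches exponentially many models and its logarithmic factors are large. We have not evaluated it experimentally. We leave open whether the same rates can be reached in polynomial time, and whether a constant number of rounds always suffices to reach them.

## Appendix: Deferred Proofs

### A.1 Upper Bounds

**Proof of Lemma 1.** We first treat one coordinate. Let $v_1,\dots,v_r$ be real vectors and let $V=\sum_a\|v_a\|_1$. We claim that, with probability at least $1/(200\ell)$,

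$$\Big\|\sum_{a\in T_1}v_a\Big\|_1\ge\frac{V}{200\,\ell\,\sigma_1}\sqrt{\frac\lambda r}.\tag{1}$$

Sort the vectors by decreasing norm and group the indices dyadically. Some power of two $s\le r$ has $\|v_s\|_1\ge V/(s\ell)$. With probability at least $1/\ell$, $\sigma_1$ is the largest power of two not exceeding $\min\{s,\lambda\}$. Condition on this event. Then $\sigma_1/s\ge\lambda/(2r)$.

Let $T_1'$ be an independent copy of $T_1$ with the same $\sigma_1$, and let $Z=T_1\triangle T_1'$. The count $|Z\cap[s]|$ is binomial with mean at least $s/(2\sigma_1)\ge1/2$. By the Paley–Zygmund inequality, it is at least $s/(4\sigma_1)$ with probability at least $1/12$.

Given $Z$, the difference $\Xi=\sum_{T_1}v_a-\sum_{T_1'}v_a$ is a sum over $Z$ with independent uniform signs. Put

$$G=\sum_c\Big(\sum_{a\in Z}v_a(c)^2\Big)^{1/2}.$$

Khintchine's inequality gives $\mathsf E\|\Xi\|_1\ge G/\sqrt2$. Minkowski's inequality gives both $\mathsf E\|\Xi\|_1^2\le G^2$ and $G^2\ge\sum_{a\in Z}\|v_a\|_1^2$. By Paley–Zygmund again, $\|\Xi\|_1\ge G/\sqrt8$ with probability at least $1/8$.

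So $\|\Xi\|_1\ge V/(\ell\sqrt{32s\sigma_1})$ with probability at least $1/96$. Since $T_1$ and $T_1'$ have the same law, the sum over $T_1$ has at least half this norm with probability at least $1/192$. This proves (1).

Now apply (1) to the slices of $\Delta=p_\beta-q_\beta$ along its first coordinate. Apply it again to the slices of the resulting sum, and continue through all $k$ coordinates. With probability at least $\gamma$,

$$|\Delta(T)|\ge\frac\gamma\sigma\Big(\frac\lambda r\Big)^{k/2}\|\Delta\|_1>6\tau_T.\qquad∎$$

**Proof of Lemma 2.** Condition on all the parameters $\sigma_j$. By Markov's inequality, it suffices to make each mean squared error at most $\zeta\tau_T^2$. Since $\tau_T\ge\gamma\alpha/(3K)$, we can choose $B=\tilde O(1)$ with $k2^{-B}\le\zeta\tau_T^2/2$ for every box.

(i) Arrange the $Q_\sigma$ queries of sparsity $\sigma$ in lists of length $\sigma$, padding with empty sets. Give each batch of $t$ lists to $N_\sigma$ fresh users. Each user reports on each list with $\epsilon'=\ln L$, spending $t\ln L\le\epsilon$ in total. Answer a query by averaging its estimates $Y_j$.

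A fixed record lies in the sets of a list independently, each with probability at most $1/(2\sigma)$. It lies in more than $B$ of them with probability at most $2^{-B}$. Given the boxes, the bias is at most the $p$-mass of such records. Its expected square is therefore at most $2^{-B}$.

Since $1-e^{-\epsilon'}\ge\kappa/2$, Fact 1 bounds the expected variance by $48B^2/(\kappa^2\sigma N_\sigma)$. Thus $N_\sigma=\tilde O(\sigma W/\zeta)$ suffices. Summing $\lceil Q_\sigma/(t\sigma)\rceil N_\sigma$ over powers of two $\sigma\le L$ gives the claim.

(ii) Here $L=K$, $\lambda=r$ and $W=\alpha^{-2}$. Draw $\sigma_1,\dots,\sigma_k$ once. For each attribute $i$ and position $j$, independently draw $T_{i,j}\subseteq[r]$ with density $1/(2\sigma_j)$. The box for $\beta=\{i_1<\dots<i_k\}$ is $\prod_jT_{i_j,j}$, which has the required law.

For each $j$, arrange the $d$ events $\{x_i\in T_{i,j}\}$ in lists of length $\sigma_j$, and these lists in batches of $t$. Assign $N'$ fresh users to every choice of one batch per position. Each user makes $kt$ independent reports with $\epsilon'=\ln r$, spending at most $\epsilon$. Answer a query by averaging the product of its $k$ estimates.

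As in (i), the expected squared bias is at most $k2^{-B}$. The sets in different positions are independent, so Fact 1 bounds the expected variance by $(48B^2)^k/(\sigma N')$. Thus $N'=\tilde O(\sigma W/\zeta)$ suffices. The total number of users is

$$N'\prod_j\Big\lceil\frac D{\sigma_j}\Big\rceil=\tilde O\Big(\frac W\zeta\prod_j(D+\sigma_j)\Big)=\tilde O\Big(\frac{W(D^k+K)}\zeta\Big).\qquad∎$$

**Proof of Theorem 3.** Each user takes part in one call to Lemma 2, which gives privacy. The user count follows from that lemma and $Q=\tilde O(|A|K/\alpha^2)$.

Fix a round and condition on the past. For a model $q$, let

$$e_\beta(q)=\Pr_T\big[\,|q_\beta(T)-p_\beta(T)|>3\tau_T\big],$$

and let $e(q)$ be its average over the active tables. Each of the following four events fails with probability at most $1/(100R)$.

*(a) All but an $\eta$ fraction of the training answers are good.* This is Markov's inequality.

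*(b) Some model is within $\tau_T$ of $p$ on all but an $\eta$ fraction of the training queries.* Draw the $M$ records of a model independently from $p$. Its mean squared error on a random box of sparsity $\sigma$ is at most $1/(\sigma M)$. This is at most $\zeta\tau_T^2$ because $\sigma\le L$. Now apply Markov's inequality twice.

*(c) For every model $q$, the value $e(q)$ exceeds its empirical value on the training queries by at most $\eta$.* Use Hoeffding's inequality and a union bound over at most $r^{|A|M}$ models.

*(d) The round releases no inaccurate table, and it releases every active table with $e_\beta(q)\le\gamma/8$.* The probes are independent of the fitted model $q$. By Lemma 1, a probe of an inaccurate table fails with probability at least $7\gamma/8$. If $e_\beta(q)\le\gamma/8$, a probe fails with probability at most $\gamma/4$. Apply Hoeffding's inequality over the repetitions and a union bound over the tables.

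Suppose all four events hold. By (a) and (b), the fitted model is within $2\tau_T$ of all but a $2\eta$ fraction of the answers. It is then within $3\tau_T$ of $p$ on all but a $3\eta$ fraction of the training queries. By (c), $e(q)\le4\eta=\gamma/16$.

So more than half of the active tables have $e_\beta(q)\le\gamma/8$, and (d) releases them. After $R$ rounds no table remains. ∎

### A.2 Tools for the Lower Bounds

Write $\Pi_p$ for the law of the transcript. Let $\mathcal F$ be the set of positive functions $f$ on records with $\max f\le e^\epsilon\min f$. Put $\bar f=f/\mathsf E_pf$, and let $p^f=\bar f\,p$ be the tilted distribution. Since $\bar f$ has mean one and lies in $[e^{-\epsilon},e^\epsilon]$,

$$\mathsf{Var}_p\bar f\le(e^\epsilon-1)(1-e^{-\epsilon})\le e^\epsilon\kappa^2.\tag{2}$$

Let $n=\lfloor r/2\rfloor$, so that $n^k\ge K/3^k$. We use only $2n$ symbols per attribute and write $x_i=(a_i,s_i)\in[n]\times\{\pm1\}$. Let $U$ be the uniform distribution on these records. For $c\in[n]^\beta$, define

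$$\chi_\beta=\prod_{i\in\beta}s_i,\qquad\mathbf 1_c=\mathbf 1[a_\beta=c].$$

The functions $\mathbf 1_c\chi_\beta$ are orthogonal under $U$, and each has squared norm $n^{-k}$. Set $\theta=100\alpha\le1/4$.

**Lemma 3.** *(i) If $p_j=(1+\varphi_j)p$ are distributions with $\varphi_j\ge-1/2$, every $\epsilon$-LDP protocol satisfies*

$$\sum_j\mathrm{KL}(\Pi_p\|\Pi_{p_j})\le N\sup_{f\in\mathcal F}\sum_j(\mathsf E_{p^f}\varphi_j)^2.$$

*(ii) If $p_j-p_j'=\varphi_jU$ and $p_j'\ge U/2$, every one-round $\epsilon$-LDP protocol satisfies*

$$\sum_j\mathrm{KL}(\Pi_{p_j}\|\Pi_{p_j'})\le2N\sup_{f\in\mathcal F}\sum_j(\mathsf E_{U^f}\varphi_j)^2.$$

*Proof.* (i) Group the factors in the probability of a transcript $y$ by speaker. This writes it as $f_0(y)\prod_uf_{u,y}(x_u)$. Privacy gives $f_{u,y}\in\mathcal F$ for every possible $y$. Hence

$$\frac{\Pi_{p_j}(y)}{\Pi_p(y)}=\prod_u(1+\delta_{u,j}(y)),\qquad\delta_{u,j}(y)=\mathsf E_{p^{f_{u,y}}}\varphi_j\ge-\tfrac12.$$

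The measure $(1+\delta_{u,j})\Pi_p$ is the transcript law when only user $u$ draws from $p_j$. So $\delta_{u,j}$ has mean zero under $\Pi_p$. Use $-\ln(1+\delta)\le-\delta+\delta^2$ for $\delta\ge-1/2$, and sum over $u$ and $j$.

(ii) Given the public coins, the divergence adds over users. Let $f_y(x)$ be the probability that a given user sends $y$. Her contribution is at most the $\chi^2$-divergence

$$\sum_y\frac{(\mathsf E_U\varphi_jf_y)^2}{\mathsf E_{p_j'}f_y}\le2\sum_y(\mathsf E_Uf_y)\,(\mathsf E_{U^{f_y}}\varphi_j)^2.$$

The weights $\mathsf E_Uf_y$ sum to one and do not depend on $j$. ∎

**Lemma 4 (Assouad).** *Let $z$ be a uniform sign vector, and let $z^j$ be $z$ with coordinate $j$ flipped. Suppose a transcript with law $\Pi_z$ lets us guess a uniformly chosen coordinate of $z$ with error probability at most $1/5$. Then $\mathsf E_{z,j}\mathrm{KL}(\Pi_z\|\Pi_{z^j})\ge1/2$.*

*Proof.* The errors in guessing coordinate $j$ under $z$ and under $z^j$ sum to at least $1-\mathrm{TV}(\Pi_z,\Pi_{z^j})$. The average total variation is thus at least $3/5$. Apply the inequalities of Pinsker and Jensen. ∎

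For $\epsilon>1$, put $\nu=2\epsilon$. Let $\mathcal W$ be the set of probability densities $w$ on the uniform cube $\{\pm1\}^d$ with $\mathsf Ew^2\le e^\nu$. Write $\hat w(\beta)=\mathsf E\,w\chi_\beta$. For a family $I$ of $k$-sets, define

$$\Lambda(I)=\sup_{w\in\mathcal W}\sum_{\beta\in I}\hat w(\beta)^2.$$

**Lemma 5.** *(i) Every family satisfies $\Lambda(I)\le e^2\nu^k$.*

*(ii) Suppose $I$ is random, with $\Pr[S\subseteq I]\le\pi^{|S|}$ for every family $S$. Then with positive probability,*

$$\Lambda(I)=O\big((\pi\nu^k+\nu\log d)\log d\big).$$

*Proof.* (i) This is the standard level-$k$ argument. Let $P=\sum_{\beta\in I}\hat w(\beta)\chi_\beta$. Hypercontractivity [24, Theorem 9.21] gives $\|P\|_\nu\le(\nu-1)^{k/2}\|P\|_2$. Interpolation gives $\|w\|_{\nu/(\nu-1)}\le\|w\|_2^{2/\nu}\le e$. By Hölder's inequality, $\|P\|_2^2=\mathsf E\,wP\le e\nu^{k/2}\|P\|_2$.

(ii) Let $m=\binom dk$ and fix $\delta\in(0,1]$. Given $w\in\mathcal W$, start from $v=1$, so that $\mathrm{KL}(w\|v)\le\nu$. While some $k$-set has $|\hat v(\beta)-\hat w(\beta)|>\delta/2$, do the following.

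1. Multiply $v$ by $\exp(\pm\delta\chi_\beta/2)$, with the sign of $\hat w(\beta)-\hat v(\beta)$, and normalize. By Hoeffding's lemma, this lowers $\mathrm{KL}(w\|v)$ by at least $\delta^2/8$.
2. Replace $v$ by the minimizer of $\mathrm{KL}(\cdot\|v)$ over the compact convex set $\mathcal W$. By the Pythagorean inequality [25], this does not increase $\mathrm{KL}(w\|v)$.

The process stops within $8\nu/\delta^2$ iterations. Its result depends only on the sets and signs chosen, so there are at most $(2m+1)^{8\nu/\delta^2}$ possible results $v$.

For each result, let $S_v=\{\beta:|\hat v(\beta)|\ge\delta/2\}$. By (i), $|S_v|\le4e^2\nu^k/\delta^2$. For every $w\in\mathcal W$, one of these families contains $\{\beta:|\hat w(\beta)|\ge\delta\}$.

For any fixed $S$ we have $\mathsf E\,2^{|I\cap S|}\le(1+\pi)^{|S|}$, and hence

$$\Pr\big[\,|I\cap S|\ge2\pi|S|+y\big]\le2^{-y}.$$

Take $y$ to be a large multiple of $\nu\log d/\delta^2$. Apply a union bound over all $S_v$ and all $\delta=2^{-j}$ with $0\le j\le\lceil\log_2m\rceil$. With positive probability, for all these $\delta$ and all $w\in\mathcal W$,

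$$\big|\{\beta\in I:|\hat w(\beta)|\ge\delta\}\big|=O\big((\pi\nu^k+\nu\log d)/\delta^2\big).$$

Sum over the $O(\log d)$ scales. Coefficients smaller than $1/m$ contribute at most $1$. ∎

We recover signs from a table through the quantities

$$m_\beta(c)=n^k\sum_sp_\beta(c,s)\chi_\beta(s).$$

Define $\hat m_\beta$ from $\hat p_\beta$ in the same way. An accurate estimate satisfies

$$\mathsf E_c\,|\hat m_\beta(c)-m_\beta(c)|\le2\alpha.\tag{3}$$

### A.3 Proof of Theorem 4

Let

$$J=\sup_{f\in\mathcal F}\sum_{\beta\in H}\sum_c(\mathsf E_{U^f}\mathbf 1_c\chi_\beta)^2.$$

Bessel's inequality and (2) give $J\le e^\epsilon\kappa^2/n^k$.

For $\epsilon>\ln K$ we use a second bound. Under $U^f$, the conditional density $w_a$ of $s$ given $a$ is at most $e^\epsilon$, so it lies in $\mathcal W$. The events $\{a_\beta=c\}$ partition the space, which gives

$$\sum_c(\mathsf E_{U^f}\mathbf 1_c\chi_\beta)^2\le\big(\mathsf E_a|\hat w_a(\beta)|\big)^2\le\mathsf E_a\,\hat w_a(\beta)^2.\tag{4}$$

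Here $a$ has its law under $U^f$. Thus $J\le\Lambda(H)=\tilde O(t^k)$.

For $\beta\in H$ and a sign vector $z$ indexed by $[n]^\beta$, define

$$p_{\beta,z}=\Big(1+\theta\sum_cz_c\mathbf 1_c\chi_\beta\Big)U.$$

Its $\beta$-marginal is at distance $\theta/2>2\alpha$ from that of $U$. The two transcript laws are therefore at distance at least $4/5$, so $\mathrm{KL}(\Pi_U\|\Pi_{p_{\beta,z}})\ge1$. Apply Lemma 3(i) to the whole family. Averaging over $z$ removes the cross terms, leaving

$$|H|\le N\theta^2J.$$

Now consider a one-round protocol. Under $p_{\beta,z}$ we have $m_\beta(c)=\theta z_c$. By (3), the sign of $\hat m_\beta(c)$ differs from $z_c$ with average probability at most $1/10+2\alpha/\theta<1/5$. Flipping $z_c$ changes the distribution by $\pm2\theta\mathbf 1_c\chi_\beta U$. Lemma 4, applied to each $\beta$, and Lemma 3(ii) give

$$|H|\,n^k/2\le8N\theta^2J.$$

Substituting the two bounds on $J$ proves all four claims. ∎

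### A.4 Proof of Theorem 5

**The hard family.** Let $b=\lfloor1/(10\theta^2)\rfloor$, so that $b\ge1$ and $b=\Theta(\alpha^{-2})$. Call some attributes *children*. Let $I\subseteq H$ be a family in which each set contains exactly one child. Write $I_i$ for its sets containing child $i$, and require $|I_i|\le b$. We choose $I$ at the end.

Let $\omega$ consist of the whole vector $a$ and the signs of the non-children. For signs $z_{\beta,c}$, indexed by $\beta\in I$ and $c\in[n]^\beta$, define

$$S_i(\omega)=\theta\sum_{\beta\in I_i}z_{\beta,a_\beta}\,\chi_{\beta\setminus i},\qquad F_i=\tfrac12\sin S_i,\qquad p_z=U\prod_i(1+s_iF_i).$$

Under $p_z$, the variable $\omega$ is uniform. Given $\omega$, the children's signs are independent with means $F_i$. In sums over $\beta$ below, $i$ denotes the child of $\beta$.

**Accurate tables reveal the signs.** We have $m_\beta(c)=\theta z_{\beta,c}/2+\xi_\beta(c)$, where

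$$\xi_\beta(c)=\tfrac12\,\mathsf E_U\big[(\sin S_i-S_i)\chi_{\beta\setminus i}\mid a_\beta=c\big].$$

For a fixed child, the functions $\mathbf 1_c\chi_{\beta\setminus i}$ are orthogonal. Combine Bessel's inequality with $|\sin S-S|\le|S|^3/6$ and $\mathsf E_zS_i^6\le15(\theta^2|I_i|)^3$. This gives

$$\mathsf E_z\sum_{\beta\in I_i}\mathsf E_c\,\xi_\beta(c)^2\le\frac{15}{144}(\theta^2|I_i|)^3\le\frac{\theta^2|I_i|}{900}.$$

So $|\xi_\beta(c)|\ge\theta/4$ with average probability less than $0.02$. By (3), $|\hat m_\beta(c)-m_\beta(c)|\ge\theta/4$ with average probability at most $0.1+8\alpha/\theta=0.18$. Outside these events, $\hat m_\beta(c)$ has sign $z_{\beta,c}$. Lemma 4 gives

$$\mathsf E_z\sum_{\beta,c}\mathrm{KL}(\Pi_z\|\Pi_{z^{\beta,c}})\ge|I|\,n^k/2.\tag{5}$$

**Information from one user.** Fix $z$ and $f\in\mathcal F$, and write $p=p_z$. Flipping $z_{\beta,c}$ changes $F_i$ by

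$$\Delta_{\beta,c}=\tfrac12\mathbf 1_c\big[(\cos2\theta-1)\sin S_i-\sin(2\theta)\,z_{\beta,c}\,\chi_{\beta\setminus i}\cos S_i\big].$$

Since the sine is 1-Lipschitz, $|\Delta_{\beta,c}|\le\theta$. The new distribution is $(1+\varphi_{\beta,c})p$, where

$$\varphi_{\beta,c}=\frac{s_i\Delta_{\beta,c}}{1+s_iF_i}\ge-\frac12.$$

Define

$$\mu_i(\omega)=\mathsf E_{p^f}\Big[\frac{s_i}{1+s_iF_i}\,\Big|\,\omega\Big]=\frac{\mathsf E_{p^f}[s_i\mid\omega]-F_i}{1-F_i^2},\qquad g_i=\mu_i\cos S_i.$$

Then $|g_i|\le|\mu_i|\le2$ and $\mathsf E_{p^f}\varphi_{\beta,c}=\mathsf E_{p^f}\Delta_{\beta,c}\mu_i$. Therefore

$$\sum_{\beta,c}(\mathsf E_{p^f}\varphi_{\beta,c})^2\le2\theta^4\Sigma_1+2\theta^2\Sigma_2,\tag{6}$$

where

$$\Sigma_1=\sum_{\beta,c}\big(\mathsf E_{p^f}\mathbf 1_c|\mu_i|\big)^2,\qquad\Sigma_2=\sum_{\beta,c}\big(\mathsf E_{p^f}\mathbf 1_c\chi_{\beta\setminus i}\,g_i\big)^2.$$

**The case $\epsilon\le\ln K$.** Let $h=\mathsf E_p[\bar f\mid\omega]$, the density of $\omega$ under $p^f$. Under $p$ and given $\omega$, the functions $s_i/(1+s_iF_i)$ are orthogonal and centered, with second moments at most $4/3$. Their inner products with $\bar f$ are $h\mu_i$. Bessel's inequality and (2) give

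$$\sum_i\mathsf E_U(h\mu_i)^2\le\tfrac43L\kappa^2.$$

Apply Bessel's inequality under $U$, once per table for $\Sigma_1$ and once per child for $\Sigma_2$. We obtain

$$\Sigma_1\le\frac{4bL\kappa^2}{3n^k},\qquad\Sigma_2\le\frac{4L\kappa^2}{3n^k}.$$

So (6) is at most $3\theta^2L\kappa^2/n^k$. Lemma 3(i) and (5) now give $N=\Omega(WK|I|)$.

It remains to choose $I$. Match the tables of $H$ to $b$ copies of each attribute, allowing a table to use only its own attributes. By König's theorem, a maximum matching has size

$$\min_A\big(b|A|+|\{\beta\in H:\beta\not\subseteq A\}|\big)=\Omega(\rho(H)).$$

Make each attribute a child independently with probability $1/k$. Keep a matched table if its matched attribute is its only child. This happens with probability at least $1/(ek)$, so some outcome has $|I|=\Omega(\rho(H))$.

**The case $\epsilon>\ln K$.** For every $\omega$, the conditional law under $p^f$ has divergence at most $\epsilon$ from the conditional law under $p$. The latter is a product distribution, so the divergences of the individual signs sum to at most $\epsilon$. Pinsker's inequality gives, for every $\omega$,

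$$\sum_i\mu_i(\omega)^2\le\tfrac{16}9\cdot2\epsilon\le4\epsilon.\tag{7}$$

Hence $\Sigma_1\le b\sum_i\mathsf E_{p^f}\mu_i^2\le4b\epsilon$.

To bound $\Sigma_2$, fix $a$. Let $h_a\le e^\epsilon$ be the conditional density, under $p^f$, of the non-children's signs. Define a probability density on the cube by

$$w_a(s)=h_a\prod_i(1+s_ig_i/2).$$

By (7), $\mathsf Ew_a^2=\mathsf E\big[h_a^2\prod_i(1+g_i^2/4)\big]\le e^{2\epsilon}$, so $w_a\in\mathcal W$. For $\beta\in I_i$ we have

$$\hat w_a(\beta)=\tfrac12\,\mathsf E_{p^f}[\chi_{\beta\setminus i}\,g_i\mid a].$$

The argument of (4) then gives $\Sigma_2\le4\Lambda(I)$. So (6) is at most $8\theta^2(\epsilon+\Lambda(I))$. By Lemma 3(i) and (5),

$$N\ge\frac{|I|\,n^k}{16\,\theta^2(\epsilon+\Lambda(I))}.\tag{8}$$

Take $\lfloor d/2\rfloor$ children. Each is the only child in $m_0=\binom{\lceil d/2\rceil}{k-1}$ sets. Independently for each child, select $\min\{b,m_0\}$ of these sets uniformly at random. The hypothesis of Lemma 5(ii) holds with $\pi=\min\{b,m_0\}/m_0$. Thus some outcome satisfies

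$$|I|=\Theta(\pi d^k)=\Theta(\min\{d/\alpha^2,d^k\}),\qquad\Lambda(I)=\tilde O(\epsilon+\pi\epsilon^k).$$

Substitute this into (8). Since $\epsilon=\tilde\Theta(t)$ and $W=\alpha^{-2}$ in this case,

$$N=\tilde\Omega\big(WK\min\{D/\alpha^2,D^k\}\big).\qquad∎$$

## References

[1] G. Cormode, T. Kulkarni, D. Srivastava. Marginal release under local differential privacy. SIGMOD 2018. arXiv:1711.02952.

[2] J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. JASA, 2018.

[3] M. Ye, A. Barg. Optimal schemes for discrete distribution estimation under locally differential privacy. IEEE Trans. Inf. Theory, 2018.

[4] J. Acharya, Z. Sun, H. Zhang. Hadamard response: estimating distributions privately, efficiently, and with little communication. AISTATS 2019.

[5] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.

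[6] J. Acharya, C. Canonne, Z. Sun, H. Tyagi. The role of interactivity in structured estimation. COLT 2022.

[7] J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. COLT 2019.

[8] M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. FOCS 2019.

[9] Y. Liu, X. Chang, Q. Hu. Sharp critical rates for locally private distribution estimation. arXiv:2611.01289.

[10] J. Acharya, C. Canonne, C. Freitag, H. Tyagi. Test without trust: optimal locally private distribution testing. AISTATS 2019.

[11] Z. Zhang, T. Wang, N. Li, S. He, J. Chen. CALM: consistent adaptive local marginal for marginal release under local differential privacy. CCS 2018.

[12] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC 2020.

[13] J. Błasiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. SODA 2019.

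[14] C. Lebeda, A. Nikolov, H. Tang. Weighted Fourier factorizations: optimal Gaussian noise for differentially private marginal and product queries. arXiv:2512.21499.

[15] A. Blum, K. Ligett, A. Roth. A learning theory approach to non-interactive database privacy. STOC 2008.

[16] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.

[17] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM, 1995.

[18] P. Indyk, D. Woodruff. Optimal approximations of the frequency moments of data streams. STOC 2005.

[19] Y. Li, D. Woodruff, T. Yasuda. Exponentially improved dimensionality reduction for $\ell_1$: subspace embeddings and independence testing. COLT 2021.

[20] T. Wang, N. Li, S. Jha. Locally differentially private frequent itemset mining. IEEE S&P 2018.

[21] J. Bourgain. Bounded orthogonal systems and the $\Lambda(p)$-set problem. Acta Math., 1989.

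[22] J. R. Lee. Covering the large spectrum and generalized Riesz products. SIAM J. Discrete Math., 2017.

[23] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Trans. Inf. Theory, 2008.

[24] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[25] I. Csiszár. $I$-divergence geometry of probability distributions and minimization problems. Ann. Probab., 1975.
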